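# Postselected Schur Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak Schur sampling on $k$ copies of a mixed state $\rho\in\mathbb C^{d\times d}$ returns a random Young diagram $\lambda$ and leaves behind a state $\rho_\lambda$. We ask how many copies of an unknown $\rho$ it takes to obtain $\rho_\lambda$ for a diagram of our own choosing. For a column or a row, $\rho_\lambda$ is the thermal state of $k$ fermions or bosons with one-particle Gibbs operator $\rho$. Repeating the measurement until $\lambda$ appears can take $k!$ attempts. We show that $\rho_\lambda$ can be prepared *exactly*, at a polynomial cost that does not depend on $d$.

- For every $\lambda$, $O(k^3/\epsilon)$ copies suffice when $\rho$ is $\epsilon$-far from the states for which $\lambda$ is impossible. Some shapes require this many, even with constant error.
- For bosons, $\Theta(k^2\min\{k,d\})$ copies are necessary and sufficient.
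- For fermions, one algorithm is optimal up to a constant factor on *every* input. The cost is $\Theta(\operatorname{tr}\rho(\rho+z)^{-2})$, where $z$ solves $\operatorname{tr}\rho(\rho+z)^{-1}=k-\frac12$. The same formula gives the state-by-state complexity of the O'Donnell–Wright rank tester.
- The success probabilities attainable with a fixed number of copies are characterized by a Schur-positivity condition.

The proofs use shifted Schur functions, complex Gaussian integrals, and a stationary version of the RSK algorithm.

## 1 Introduction

Suppose a source emits particles one at a time, each in the thermal state $\rho\propto e^{-\beta H}$ of an unknown Hamiltonian. Any $k$ of them are in the state $\rho^{\otimes k}$. Had they been identical fermions, their equilibrium state would instead be the normalized restriction of $\rho^{\otimes k}$ to the antisymmetric subspace. For bosons it would be the restriction to the symmetric subspace. Can these states be manufactured from the output of the source?

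Both subspaces are outcomes of *weak Schur sampling*, the projective measurement $\{\Pi_\lambda\}_{\lambda\vdash k}$ on which quantum spectrum testing is based [OW15]. Outcome $\lambda$ is possible exactly when $\operatorname{rank}\rho\ge\ell(\lambda)$, where $\ell(\lambda)$ is the number of rows. It leaves the state
$$\rho_\lambda:=\frac{\Pi_\lambda\,\rho^{\otimes k}}{\operatorname{tr}(\Pi_\lambda\,\rho^{\otimes k})}.$$
A spectrum tester records a random $\lambda$ and discards $\rho_\lambda$. We prescribe $\lambda$ and ask for $\rho_\lambda$.

**Definition 1.1.** An *exact sampler* for $\lambda$ is a quantum algorithm that requests copies of an unknown $\rho\in\mathbb C^{d\times d}$ one at a time. Whenever $\operatorname{rank}\rho\ge\ell(\lambda)$, it must halt with probability $1$ and have output state $\rho_\lambda$. A sampler *with error $\delta$* need only come within trace distance $\delta$ of $\rho_\lambda$. The *cost* on $\rho$ is the expected number of copies requested.

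The obvious sampler measures batches of $k$ copies until it sees $\lambda$. For the column $\lambda=1^k$, each batch succeeds with probability at most $1/k!$. Tomography avoids the factorial, but it is inexact and its cost grows with $d$.

### 1.1 Classical sampling without replacement

Throughout, $\alpha_1\ge\dots\ge\alpha_d$ are the eigenvalues of $\rho$. In the eigenbasis of $\rho$, the state $\rho_{1^k}$ describes a random $k$-element set $S$, chosen with probability proportional to $\prod_{i\in S}\alpha_i$. This is *rejective sampling*, a standard scheme for sampling without replacement [Háj64]. The state $\rho_{(k)}$ is the analogue for multisets.

Generating such objects exactly from samples of an unknown distribution is a *Bernoulli factory* problem [KO94, MP05]. In our setting the eigenbasis is unknown as well, so the sampler cannot look at its samples or check whether two of them are equal.

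### 1.2 Related work

O'Donnell and Wright [OW15, Section 6] test for rank less than $k$ by checking whether the sampled diagram has fewer than $k$ rows. They prove that this tester is optimal among those with one-sided error, and that its worst-case copy complexity is $\Theta(k^2/\epsilon)$. Lovitz and Lowe [LL24] show that the complexity becomes factorial if only $k$ copies are measured at a time.

The closest work is that of Bene Watts et al. [BBC+26], which treats the column with $k=\operatorname{rank}\rho$ using $O(k/\alpha_k)$ copies. There the target is a single Slater determinant, determined by the support of $\rho$. When $k<\operatorname{rank}\rho$, the target is a mixture whose weights depend on the unknown spectrum, and the main difficulty is to get these weights right. Brahmachari et al. [BJPM26] extract antisymmetric states in order to implement Schur sampling with its usual random outcome. We know of no earlier dimension-independent polynomial bound for a general prescribed outcome.

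Our algorithm overwrites the permutation register after a Schur transform. This device is familiar from purity amplification [CEM99, LTHC26] and random purification [TWZ25].

### 1.3 Our results

Given $\lambda$, set $\epsilon:=\sum_{i\ge\ell(\lambda)}\alpha_i$. For $\ell(\lambda)\ge2$, this is the trace distance from $\rho$ to the states for which $\lambda$ is impossible. Our samplers are not told $\epsilon$ or anything else about $\rho$.

**Theorem 1.2.** *Every $\lambda\vdash k$ has an exact sampler of cost $O(k^3/\epsilon)$. Conversely, let $k\ge32$, $d>k/2$ and $\epsilon\le1/100$. Then the shape $(\lceil k/2\rceil,\lfloor k/2\rfloor)$ has worst-case cost $\Omega(k^3/\epsilon)$, even with error $1/4$ and a known eigenbasis.*

This sampler is also computationally efficient (Remark 4.3). The exponent $3$ is already needed for bosons.

**Theorem 1.3.** *Let $k\ge16$ and $d\ge2$. The optimal worst-case cost for the row $(k)$ is $\Theta(k^2\min\{k,d\})$, both for exact samplers and for samplers with error $1/4$.*

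For fermions we determine the cost of each individual state. Suppose $\operatorname{rank}\rho\ge k$, and define $z>0$ and $\Phi_k(\rho)$ by
$$\sum_i\frac{\alpha_i}{\alpha_i+z}=k-\frac12,\qquad \Phi_k(\rho):=\sum_i\frac{\alpha_i}{(\alpha_i+z)^2}.\tag{1}$$

**Theorem 1.4.** *Let $2\le k<d$. There is an exact sampler for $1^k$ with cost $O(\Phi_k(\rho))$ on every $\rho$ of rank at least $k$. Every exact sampler has cost $\Omega(\Phi_k(\rho))$ on every such $\rho$. The implied constants are absolute.*

In large dimension, the lower bound persists when constant error is allowed and the spectrum is known (Proposition 5.6).

**Corollary 1.5.** *Let $2\le k<d$.*

1. *We have $\Phi_k(\rho)\le2k^2/\epsilon$, and this is tight up to a constant when $d>2k$ and $\epsilon\le1/4$. If $\rho$ is maximally mixed on any subspace of dimension at least $k$, then $\Phi_k(\rho)=(k-\frac12)^2$.*
2. *Run the rank tester sequentially until the diagram has $k$ rows. It uses $\Theta(\Phi_k(\rho))$ copies in expectation.*
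3. *With $O(\Phi_k(\rho))$ copies in expectation, one can sample a $k$-set $S\subseteq[d]$ with probability exactly proportional to the principal minor $\det\rho_{S,S}$.*
4. *For invertible $\rho$, the optimal cost of exactly preparing $(\rho^{-1})^{\mathsf T}/\operatorname{tr}\rho^{-1}$ is $\Theta(\sum_{i<d}1/\alpha_i)$.*

Thus making $k$ thermal fermions costs only a constant factor more than certifying that the rank is at least $k$. Note also that the smallest eigenvalue does not appear in part 4.

Our last result describes all protocols with a fixed budget. A *heralded $n$-copy sampler* for $\lambda$ is a completely positive, trace-nonincreasing map $\mathcal E$ such that $\mathcal E(\rho^{\otimes n})$ is a multiple of $\rho_\lambda$ whenever $\rho_\lambda$ is defined. The multiple is its *success probability*. A symmetric polynomial is *Schur-positive* if it is a nonnegative combination of Schur polynomials $s_\mu$.

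**Theorem 1.6.** *Let $\lambda\vdash k\le n$ and $\ell(\lambda)<d$. The success probabilities of heralded $n$-copy samplers, averaged over a Haar-random eigenbasis, are exactly the functions $s_\lambda(\alpha)g(\alpha)$ such that $g$ is homogeneous of degree $n-k$ and both $g$ and $(\sum_i\alpha_i)^n-s_\lambda g$ are Schur-positive.*

We do not determine the optimal cost of every individual shape. Square diagrams, for example, remain open.

### 1.4 Overview of our techniques

Take $n=k+m$ copies and measure their diagram $\nu$. The permutation register is now maximally mixed, and we may overwrite it so that the first $k$ copies have shape $\lambda$. Conditioned on $\nu$, this gives the same state as true postselection. Only the distribution of $\nu$ is wrong: postselection would reweight it by the shifted Schur function $s^*_\lambda(\nu)$.

Rejection sampling would repair this, given an upper bound $M$ on $s^*_\lambda(\nu)$. However, the maximum can be exponentially larger than the typical value, and the typical value depends on $\rho$. Our main observation is that **$M$ may depend on the diagram $\mu$ of the $m$ discarded copies**. Under true postselection those copies are independent of the output, so reweighting them does no harm.

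It remains to bound $s^*_\lambda(\nu)$ by a function $M(\mu)$ with small mean. We choose $M$ from Kerov's algebra of observables, where means can be computed exactly, as in [OW15]. For general shapes the bound comes from an operator inequality. For columns it comes from the hook-length formula and an estimate on the height of $\mu$.

## 2 Preliminaries

We write $x^{\downarrow j}$ and $x^{\uparrow j}$ for falling and rising factorial powers. The number of standard tableaux of shape $\nu/\lambda$ is $\dim(\nu/\lambda)$, and $H(\nu)=|\nu|!/\dim\nu$ is the product of the hook lengths. The Littlewood–Richardson coefficients $c^\nu_{\lambda\mu}$ satisfy $\dim(\nu/\lambda)=\sum_\mu c^\nu_{\lambda\mu}\dim\mu$.

We put $e_k=s_{1^k}$. By Pieri's rule, $c^\nu_{1^k\mu}$ is $1$ if $\nu/\mu$ is a *vertical $k$-strip* ($k$ boxes, no two in a row), and $0$ otherwise. See [Mac95] for these facts.

### 2.1 Weak Schur sampling

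Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}\cong\bigoplus_\nu P_\nu\otimes Q_\nu$, summed over $\nu\vdash n$ with $\ell(\nu)\le d$. Permutations act on the spaces $P_\nu$, while $X^{\otimes n}=\bigoplus_\nu I\otimes q_\nu(X)$. The projector onto the $\nu$ summand is $\Pi_\nu$.

Measuring $\rho^{\otimes n}$ gives $\nu$ with probability $\dim\nu\cdot s_\nu(\alpha)$, and we call this distribution $\mathrm{SW}^n$. By the RSK correspondence, $\ell(\nu)$ is distributed as the length of the longest strictly decreasing subsequence of $n$ independent letters drawn from $\alpha$ [OW15, Section 2].

For $\lambda\vdash k$ and $\mu\vdash n-k$, the operator $\Pi_\lambda\otimes\Pi_\mu$ is a linear combination of permutations. On the $\nu$ summand it therefore acts only on $P_\nu$, as a projector of rank $c^\nu_{\lambda\mu}\dim\lambda\dim\mu$.

### 2.2 Shifted Schur functions

For $\lambda\vdash k$ and $\nu\vdash n$, the shifted Schur function of [OO98] is
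$$s^*_\lambda(\nu)=n^{\downarrow k}\,\dim(\nu/\lambda)/\dim\nu .$$
Let $\Pi^S_\lambda$ denote $\Pi_\lambda$ applied to the copies in $S\subseteq[n]$. The sum of these operators is central in the group algebra, so taking traces on each $P_\nu$ gives
$$\sum_{|S|=k}\Pi^S_\lambda=\frac{\dim\lambda}{k!}\sum_\nu s^*_\lambda(\nu)\,\Pi_\nu.\tag{2}$$
Taking the trace against $\rho^{\otimes n}$ gives
$$\mathbf E_{\nu\sim\mathrm{SW}^n}[s^*_\lambda(\nu)]=n^{\downarrow k}s_\lambda(\alpha).\tag{3}$$

We need several facts about $e^*_r:=s^*_{1^r}$. Let $\ell(\tau)\le L$ and $r\le L$, and put $x_i=\tau_i+L-i$ for $i\in[L]$. Then $H(\tau)=\prod_i x_i!/\Delta(x)$, where $\Delta$ is the Vandermonde product. By Pieri's rule,
$$e^*_r(\tau)=\sum_{\tau/\mu\text{ a vertical }r\text{-strip}}\frac{H(\tau)}{H(\mu)}=\sum_{S\subseteq[L],\,|S|=r}\frac{\Delta(x-1_S)}{\Delta(x)}\prod_{i\in S}x_i.\tag{4}$$
The Vandermonde ratios are nonnegative, and they are unchanged if a constant is added to every $x_i$. From [OO98, Sections 11–12] we have
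$$e^*_r(\tau)=\sum_{i_1<\dots<i_r}\ \prod_{b=1}^r(\tau_{i_b}+r-b),\qquad \prod_{i=1}^L(y+x_i)=\sum_{r=0}^Le^*_r(\tau)\,y^{\uparrow(L-r)}.$$
The first formula shows that $e^*_r$ is monotone under inclusion of diagrams. In the second, replace $y$ by $y+a$ and use the binomial theorem for rising powers. Writing $\tau+a^L$ for $\tau$ with $a$ boxes added to each of its first $L$ rows, we get
$$e^*_r(\tau+a^L)=\sum_{b=0}^r\binom{L-r+b}{b}a^{\uparrow b}\,e^*_{r-b}(\tau).\tag{5}$$

## 3 Heralded samplers

### 3.1 The algorithm

Fix $\lambda\vdash k$ and $n=k+m$. Let $\mathcal A$ be a set of partitions of $m$, and define
$$W(\nu):=\frac{n^{\downarrow k}}{\dim\nu}\sum_{\mu\in\mathcal A}c^\nu_{\lambda\mu}\dim\mu .$$
Call a positive function $M$ on the partitions of $m$ a *majorant* if $W(\nu)\le M(\mu)$ whenever $\mu\in\mathcal A$ and $c^\nu_{\lambda\mu}>0$. Put $\Pi_{\mathcal A}=\sum_{\mu\in\mathcal A}\Pi_\mu$, and let $\Omega_\nu$ be the projector by which $\Pi_\lambda\otimes\Pi_{\mathcal A}$ acts on $P_\nu$.

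**Schur Postselector.** Given $\rho^{\otimes n}$:

1. Measure the diagram $\nu$ of all $n$ copies. Fail if $W(\nu)=0$.
2. Replace the contents of the register $P_\nu$ by $\Omega_\nu/\operatorname{tr}\Omega_\nu$.
3. Measure the diagram $\mu$ of the last $m$ qudits.
4. With probability $W(\nu)/M(\mu)$, output the first $k$ qudits. Otherwise fail.

The labels $\nu$ and $\mu$ are discarded.

**Proposition 3.1.** *If $M$ is a majorant, the Schur Postselector is a heralded sampler for $\lambda$. Its success probability is at least*
$$m^ks_\lambda(\alpha)\cdot\frac{\Pr[\mu\in\mathcal A]^2}{\mathbf E[M(\mu)]},\qquad\text{where }\mu\sim\mathrm{SW}^m.$$

*Proof.* We track unnormalized states. After step 1 the state is $I\otimes q_\nu(\rho)$. After step 2 it is
$$\frac{\dim\nu}{\operatorname{tr}\Omega_\nu}\,\Omega_\nu\otimes q_\nu(\rho)=\frac{n^{\downarrow k}}{\dim\lambda\cdot W(\nu)}\,\Pi_\nu(\Pi_\lambda\otimes\Pi_{\mathcal A})\rho^{\otimes n}.$$
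All the operators on the right commute. Step 3 replaces $\Pi_{\mathcal A}$ by $\Pi_\mu$, and step 4 replaces $W(\nu)$ by $M(\mu)$.

The coefficient no longer depends on $\nu$. Moreover $\Pi_\nu(\Pi_\lambda\otimes\Pi_{\mathcal A})=0$ when $W(\nu)=0$. We may therefore sum using $\sum_\nu\Pi_\nu=I$, and the state on success is
$$\frac{n^{\downarrow k}}{\dim\lambda}\;\Pi_\lambda\rho^{\otimes k}\otimes\sum_{\mu\in\mathcal A}\frac{\Pi_\mu\rho^{\otimes m}}{M(\mu)}.$$
Its first factor is proportional to $\rho_\lambda$, and its trace is $n^{\downarrow k}s_\lambda(\alpha)\,\mathbf E[1_{\mathcal A}(\mu)/M(\mu)]$. Now use $n^{\downarrow k}\ge m^k$ and Cauchy–Schwarz. ∎

### 3.2 Proof of Theorem 1.6

Put $m=n-k$. First let $g=\sum_\mu g_\mu s_\mu$ be as in the theorem. The two positivity conditions say that $g_\mu\ge0$ and that $\sum_\mu g_\mu c^\nu_{\lambda\mu}\le\dim\nu$ whenever $\ell(\nu)\le d$.

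Measure $\nu$, and choose $\mu$ with probability $g_\mu c^\nu_{\lambda\mu}/\dim\nu$, failing with the remaining probability. Then overwrite $P_\nu$ with the normalized projector induced by $\Pi_\lambda\otimes\Pi_\mu$. By the calculation above, the state on success is
$$\frac{\Pi_\lambda\rho^{\otimes k}}{\dim\lambda}\otimes\sum_\mu g_\mu\frac{\Pi_\mu\rho^{\otimes m}}{\dim\mu},$$
which has trace $s_\lambda(\alpha)g(\alpha)$.

Conversely, let $\mathcal E$ be a heralded sampler. Positive definite matrices are Zariski dense in $\mathbb C^{d\times d}$. Hence
$$\mathcal E(X^{\otimes n})=\gamma(X)\,\Pi_\lambda X^{\otimes k}$$
identically, for a rational function $\gamma$ that is homogeneous of degree $m$. In lowest terms, the denominator of $\gamma$ divides every entry of $\Pi_\lambda X^{\otimes k}$. These entries vanish together only when $\operatorname{rank}X<\ell(\lambda)$, which is a set of codimension $(d-\ell(\lambda)+1)^2>1$. So the denominator is constant, and $\gamma(X)=\operatorname{tr}(\Gamma X^{\otimes m})$ for some $\Gamma$.

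For invertible $X_1,\dots,X_t$, complete positivity makes the block matrix $[\mathcal E((X_iX_j^\dagger)^{\otimes n})]_{ij}$ positive semidefinite. Multiplying on the left by $\operatorname{diag}((X_i^{-1})^{\otimes k})$ and on the right by its adjoint shows that $[\gamma(X_iX_j^\dagger)]_{ij}\succeq0$. Thus $\operatorname{tr}(\Gamma BB^\dagger)\ge0$ for every $B$ in the span of the operators $X^{\otimes m}$. This span contains each $\Pi_\mu$, so $\operatorname{tr}(\Gamma\Pi_\mu)\ge0$.

The Haar average of $(U\rho U^\dagger)^{\otimes m}$ is $\sum_\mu s_\mu(\alpha)\Pi_\mu/\dim Q_\mu$. The averaged success probability is therefore $s_\lambda g$, where
$$g=\dim\lambda\sum_\mu\frac{\operatorname{tr}(\Gamma\Pi_\mu)}{\dim Q_\mu}\,s_\mu$$
is Schur-positive. Since $0\preceq\mathcal E^\dagger(I)\preceq I$, the same probability equals $\sum_\nu w_\nu\dim\nu\cdot s_\nu$ with all $w_\nu\in[0,1]$. This gives the second positivity condition. ∎

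## 4 Arbitrary shapes

In this section we prove Theorems 1.2 and 1.3.

### 4.1 The upper bound

Let $\mathcal A$ contain all partitions of $m$, so that $W=s^*_\lambda$.

**Lemma 4.1.** *The following function is a majorant:*
$$M(\mu)=\sum_{j=0}^k\frac{k^{2j}}{j!}\sum_{\kappa\subseteq\lambda,\ |\kappa|=k-j}\dim(\lambda/\kappa)\,s^*_\kappa(\mu).$$

*Proof.* The claim does not involve $d$, so take $d\ge n$. For a $k$-set $S\subseteq[n]$, let $S'=S\setminus[k]$. The projectors $\Pi^S_\lambda$ and $\Pi^{S'}_\kappa$ commute, and by the branching rule their product is zero unless $\kappa\subseteq\lambda$. Hence
$$\Pi^S_\lambda\preceq\sum_{\kappa\subseteq\lambda,\ |\kappa|=|S'|}\Pi^{S'}_\kappa .$$
Sum this over $S$. Each $S'$ of size $k-j$ arises $\binom kj$ times.

If $c^\nu_{\lambda\mu}>0$, there is a unit vector in the range of $\Pi_\nu(\Pi_\lambda\otimes\Pi_\mu)$. Evaluating the summed inequality on this vector and using (2) on both sides gives
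$$\frac{\dim\lambda}{k!}s^*_\lambda(\nu)\le\sum_j\binom kj\sum_{\kappa\subseteq\lambda,\ |\kappa|=k-j}\frac{\dim\kappa}{(k-j)!}s^*_\kappa(\mu).$$
Finally, $\dim\kappa\le\dim\lambda$, $\ \binom kjk^{\downarrow j}\le k^{2j}/j!$, and $\dim(\lambda/\kappa)\ge1$. ∎

To bound the mean of $M$, we need to know how much a Schur polynomial can grow when a box is removed. Write $\kappa\nearrow\tau$ if $\tau$ is $\kappa$ with one box added.

**Lemma 4.2.** *Let $\tau$ have $\ell\ge1$ rows, and suppose $\sum_{i\ge\ell}\alpha_i\ge\epsilon>0$. Then*
$$\sum_{\kappa\nearrow\tau}s_\kappa(\alpha)\le\frac{|\tau|}{\epsilon}\,s_\tau(\alpha).$$

*Proof.* Let $Z$ be a $d\times\ell$ matrix of independent standard complex Gaussians, with columns $\zeta_1,\dots,\zeta_\ell$. Put $G=Z^\dagger\rho Z$, which is invertible almost surely. Writing $c(\square)$ for the content of a box, we use two standard identities:
$$\mathbf E\,s_\kappa(G)=s_\kappa(\alpha)\prod_{\square\in\kappa}(\ell+c(\square)),\qquad \frac{d}{dt}\Big|_{t=0}s_\tau(G+tI)=\sum_{\kappa\nearrow\tau}(\ell+c(\tau/\kappa))\,s_\kappa(G).$$
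The first is the complex Wishart moment formula [HSS92]. The second follows by differentiating the bialternant formula. Together they show that $\sum_{\kappa\nearrow\tau}s_\kappa(\alpha)/s_\tau(\alpha)$ is the logarithmic derivative of $\mathbf E\,s_\tau(G+tI)$ at $t=0$.

Let $G_h$ be the leading $h\times h$ block of $G$. Put $F(G)=\prod_h\det G_h$, where $h$ runs over the column heights of $\tau$ with multiplicity. This is the diagonal entry of $q_\tau(G)$ at the highest weight vector. The law of $G+tI$ is invariant under unitary conjugation, so $\mathbf E\,s_\tau(G+tI)=s_\tau(1^\ell)\,\mathbf E\,F(G+tI)$. Therefore
$$\frac{\sum_{\kappa\nearrow\tau}s_\kappa(\alpha)}{s_\tau(\alpha)}=\sum_h\sum_{a=1}^h\frac{\mathbf E[F(G)\,(G_h^{-1})_{aa}]}{\mathbf E[F(G)]}.$$
There are $|\tau|$ terms, and we show that each is at most $1/\epsilon$.

Fix $h$ and $a$, and condition on every column of $Z$ except $\zeta=\zeta_a$. For $h'\ge a$, let $K_{h'}$ project onto the span of $\{\rho^{1/2}\zeta_b: b\le h',\ b\ne a\}$, and set
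$$Y_{h'}=\zeta^\dagger\rho^{1/2}(I-K_{h'})\rho^{1/2}\zeta .$$
Then $\det G_{h'}$ is a constant times $Y_{h'}$, and $(G_h^{-1})_{aa}=1/Y_h$. Minors with $h'<a$ are constant. So $F/Y_h$ is a product of positive semidefinite Hermitian forms in $\zeta$, and hence a sum of terms $|f(\zeta)|^2$ with $f$ a holomorphic polynomial.

For any such $f$ and any unit vector $u$,
$$\mathbf E\big[|u^\dagger\zeta|^2|f|^2\big]\ge\mathbf E|f|^2 .$$
Indeed, we may take $u$ to be a coordinate vector, and the monomials $\zeta^\beta$ are orthogonal with squared norms $\beta!$. Diagonalizing the form $Y_h$ now gives
$$\mathbf E[F]\ge\operatorname{tr}(\rho(I-K_h))\cdot\mathbf E[F/Y_h].$$
Since $K_h$ has rank less than $\ell$, the trace is at least $\epsilon$. Averaging over the other columns finishes the proof. ∎

*Proof of the upper bounds in Theorems 1.2 and 1.3.* Suppose $R\ge1$ satisfies $\sum_{\kappa\nearrow\tau}s_\kappa(\alpha)\le R\,s_\tau(\alpha)$ for all nonempty $\tau\subseteq\lambda$. By Lemma 4.2 we may take $R=k/\epsilon$. For a row, $\epsilon=1$, and we may also take $R=1/\alpha_1\le d$, because $s_{(j)}\ge\alpha_1s_{(j-1)}$.

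Iterating gives $\sum_{|\kappa|=k-j}\dim(\lambda/\kappa)s_\kappa(\alpha)\le R^js_\lambda(\alpha)$. So by (3),
$$\mathbf E[M(\mu)]\le\sum_j\frac{k^{2j}}{j!}m^{k-j}R^js_\lambda(\alpha)\le m^ks_\lambda(\alpha)\,e^{k^2R/m}.$$
By Proposition 3.1, the Schur Postselector succeeds with probability at least $e^{-k^2R/m}$.

Run it on fresh copies with $m=k,2k,4k,\dots$ until it succeeds. Whichever round succeeds, the output is exactly $\rho_\lambda$. Once $m\ge4k^2R$, each round fails with probability less than $1/4$, so the cost is $O(k^2R)$. ∎

**Remark 4.3.** A round can be implemented to accuracy $\delta$ with $\mathrm{poly}(n,\log d,\log(1/\delta))$ gates, since the Schur transform has circuits of this size [BFG+25]. In Young's basis, step 2 writes down a uniformly random standard tableau of shape $\nu$ whose first $k$ boxes form $\lambda$. Aitken's formula
$$\dim(\nu/\kappa)=|\nu/\kappa|!\,\det\big[1/(\nu_a-a-\kappa_b+b)!\big]_{a,b}$$
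lets us sample this tableau box by box, and also compute $W(\nu)$. By the same formula and Cauchy–Binet, $M(\mu)/H(\mu)$ is a single $n\times n$ determinant.

### 4.2 The lower bound

The idea is that a Bose condensate is very sensitive to which of two nearly equal eigenvalues is larger. All states in this subsection are diagonal, and we do not sort their entries. If $\rho_\lambda$ is measured in the standard basis, the letter counts have generating function $s_\lambda(\alpha_1y_1,\dots,\alpha_dy_d)/s_\lambda(\alpha)$.

*Proof of the lower bound in Theorem 1.3.* Let $d'=\min\{k,d\}$, $\ a=100/(198+d')$ and $\delta=8/k$. Define two distributions on $d'$ letters by
$$\alpha^\pm=\big(a(1\pm\delta),\ a(1\mp\delta),\ a/100,\ \dots,\ a/100\big).$$
Their Kullback–Leibler divergence is $2a\delta\ln\frac{1+\delta}{1-\delta}=O(1/(k^2d'))$.

Consider the letter counts $n_1,n_2,\dots$ of $\rho_{(k)}$ under $\alpha^+$, and put $J=k-n_1-n_2$. Then
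$$\Pr[J=j]\ \propto\ s_{(j)}\big(\tfrac1{100},\dots,\tfrac1{100}\big)\cdot a^js_{(k-j)}(\alpha^+_1,\alpha^+_2).$$
The first factor is proportional to the law of a sum of $d'-2$ geometric variables, each of mean $1/99$. The second is nonincreasing in $j$, since $\alpha_1^+\ge a$. Hence $\mathbf EJ\le k/99$, and $\Pr[J>k/2]\le2/99$.

Given any value $J\le k/2$, the count $n_2$ is a truncated geometric variable with ratio $\frac{1-\delta}{1+\delta}\le e^{-2\delta}$. So $n_2\ge n_1$ has conditional probability at most $e^{-\delta k/2}=e^{-4}$. Thus $n_1>n_2$ has probability at least $0.96$ under $\alpha^+$. By symmetry it has probability at most $0.04$ under $\alpha^-$.

Suppose a sampler with error $1/4$ has cost at most $T$ on both inputs. Stop it after $20T$ copies, and accept if it has produced an output with $n_1>n_2$. The two acceptance probabilities differ by at least $0.92-0.5-0.05$. Pinsker's inequality now gives $T=\Omega(k^2d')$. ∎

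*Proof of the lower bound in Theorem 1.2.* Let $b=\lfloor k/2\rfloor$, and let $\alpha^\pm$ be the distributions above for $b$ bosons on $b$ letters. We use the spectra $(1-\epsilon,\ \epsilon\alpha^\pm)$. They are $\epsilon$-far from rank one, and their divergence is $O(\epsilon/k^3)$. By the branching rule,
$$s_\lambda(1-\epsilon,\epsilon\alpha^\pm)=\sum_\tau(1-\epsilon)^{k-|\tau|}\epsilon^{|\tau|}s_\tau(\alpha^\pm),$$
summed over $\tau$ with $\lceil k/2\rceil\ge\tau_1\ge b\ge\tau_2$ and at most two rows.

Every such $\tau$ contains $(b)$, so Pieri's rule gives $\sum_{|\tau|=b+j}s_\tau(\alpha^\pm)\le s_{(b)}(\alpha^\pm)$. The term $\tau=(b)$ therefore has probability at least $1-\frac{\epsilon}{1-\epsilon}\ge0.98$. Conditioned on this term, the counts of the last $b$ letters follow the bosonic law just analyzed. The same event as before thus has probability at least $0.94$ in one case and at most $0.06$ in the other, and we get $T=\Omega(k^3/\epsilon)$. ∎

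## 5 Quantum sampling without replacement

In this section we prove Theorem 1.4 and Corollary 1.5. Let $z$ and $\Phi=\Phi_k(\rho)$ be as in (1), and set
$$p_i=\frac{\alpha_i}{\alpha_i+z},\qquad q_i=1-p_i,\qquad v=\sum_ip_iq_i=z\Phi .$$
For $y>0$, let $B_y$ be a sum of independent Bernoulli variables with means $\alpha_i/(\alpha_i+y)$. The variable $B_z$ is integer-valued and has mean $k-\frac12$, so its variance satisfies $v\ge\frac14$. Also $\Phi=\sum_ip_i^2/\alpha_i\ge(k-\frac12)^2$, by Cauchy–Schwarz.

### 5.1 The height of a random diagram

We use the method of sources and sinks for Hammersley's process [AD95, CG05, BEGG16], in a form suited to words with unequal letter probabilities.

**Lemma 5.1.** *Let $\mu\sim\mathrm{SW}^m$ and $y>0$. There is a coupling in which $\ell(\mu)\le B_y+N$, where $N\ge0$ and $\mathbf EN=my$.*

*Proof.* Discard the letters of probability zero. Consider two moves on sets $\eta$ of letters.

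- *Inserting $i$* does nothing if $i\in\eta$. Otherwise it adds $i$ and deletes the least element larger than $i$, if there is one.
- A *sink* deletes the least element of $\eta$, if there is one.

Let $\mathsf A$ be the transition matrix for inserting a letter drawn from $\alpha$, and $\mathsf S$ the matrix for a sink. Let $\pi(\eta)\propto\prod_{i\in\eta}(\alpha_i/y)$. Under $\pi$, the size $|\eta|$ has the law of $B_y$.

We claim that $\pi(\mathsf A+y\mathsf S)=(1+y)\pi$. Relative to $\pi(\eta)$, the flow from $\eta$ to other states is $\sum_{j\notin\eta}\alpha_j+y\cdot1[\eta\ne\emptyset]$. The flows into $\eta$ from other states are as follows.

- Suppose $j\notin\eta$, and $i$ is the largest element of $\eta$ below $j$. Inserting $i$ into $(\eta\setminus\{i\})\cup\{j\}$ contributes $\alpha_j$.
- Suppose $j\notin\eta$, and $\eta$ has no element below $j$. A sink applied to $\eta\cup\{j\}$ contributes $\alpha_j$.
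- Suppose $i=\max\eta$. Inserting $i$ into $\eta\setminus\{i\}$ contributes $y$.

This proves the claim. Hence $\pi$ is stationary for $\mathsf A((1+y)I-y\mathsf S)^{-1}$. This matrix describes one random insertion followed by a geometric number of sinks with mean $y$. Start from $\pi$, take $m$ such steps, and let $N$ be the total number of sinks.

Let $C_i$ be the number of sinks so far plus $|\eta\cap[i]|$. Neither move decreases any $C_i$. Just after $i$ is inserted we have $i\in\eta$, and so $C_i\ge C_{i'}+1$ for all $0\le i'<i$. By induction, every strictly increasing subsequence of the inserted word has length at most the final value of $C_d=N+|\eta|$. Reversing the word turns increasing subsequences into decreasing ones and preserves its law. ∎

**Lemma 5.2.** *Let $\mu\sim\mathrm{SW}^m$.*

1. *If $m\le\Phi/80$, then $\Pr[\ell(\mu)\ge k]\le9/10$.*
2. *If $m=t^2\Phi$ with $t\ge1$, then $\mathbf E[(\ell(\mu)-k)_+]\le4tv$.*

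*Proof.* For part 1, take $y=2z$. The Bernoulli means are $p_i/(1+q_i)$. Therefore $\mathbf EB_y\le k-\frac12-\frac v2$ and $\operatorname{Var}B_y\le2v$.

If $B_y+N\ge k$, then either $B_y-\mathbf EB_y\ge\frac12+\frac v4$ or $N\ge\frac v4$. Since $(\frac12+\frac v4)^2\ge\frac v2$, Cantelli's inequality bounds the probability of the first event by $4/5$. Markov's inequality bounds that of the second by $8m/\Phi\le1/10$.

For part 2, take $y=z/t$. The Bernoulli means are $tp_i/(tp_i+q_i)$. Therefore $\mathbf EB_y\le k+tv$ and $\operatorname{Var}B_y\le tv$, while $\mathbf EN=tv$. The expectation in question is at most $2tv+\sqrt{tv}$, which is at most $4tv$ because $tv\ge\frac14$. ∎

### 5.2 The upper bound

For a column, $W(\nu)$ can be very large when $\nu$ has many more rows than $\mu$. We control this by limiting the height of $\mu$. Fix an integer $D\ge0$, and put $L=k+D$ and $\mathcal A=\{\mu\vdash m:\ell(\mu)\le L\}$.

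**Lemma 5.3.** *For $\lambda=1^k$ and this $\mathcal A$, the following function is a majorant:*
$$M(\mu)=\sum_{u=0}^k5^u(D+1)^{\uparrow u}\,e^*_{k-u}(\mu).$$

*Proof.* Let $\mu\in\mathcal A$, and let $\nu/\mu$ be a vertical $k$-strip. Let $\tau$ consist of the first $L$ rows of $\nu$. Then $\tau\subseteq\mu+1^L$, and the rest of $\nu$ consists of $j$ rows of length one, for some $0\le j\le k$. Every member of $\mathcal A$ omits those $j$ boxes. So by (4),
$$W(\nu)=\frac{H(\nu)}{H(\tau)}\,e^*_{k-j}(\tau).$$

We claim that
$$W(\nu)\le(D+j+1)^{\uparrow j}\,e^*_{k-j}(\tau+j^L).\tag{6}$$
This is an equality if $j=0$. If $j\ge1$, the numbers $x_i=\tau_i+L-i$ are the hook lengths in the first column of $\tau$, and
$$H(\nu)/H(\tau)=j!\prod_{i\le L}(1+j/x_i).$$
The $x_i$ are distinct positive integers, and a set $S\subseteq[L]$ of size $k-j$ misses $D+j$ indices. Hence
$$j!\prod_{i\le L}\Big(1+\frac j{x_i}\Big)\prod_{i\in S}x_i\ \le\ j!\prod_{x=1}^{D+j}\Big(1+\frac jx\Big)\prod_{i\in S}(x_i+j)\ =\ (D+j+1)^{\uparrow j}\prod_{i\in S}(x_i+j).$$
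Summing against the Vandermonde ratios in (4) proves (6).

Now $\tau+j^L\subseteq\mu+(j+1)^L$. Monotonicity and (5) give
$$W(\nu)\le(D+j+1)^{\uparrow j}\sum_{b=0}^{k-j}\binom{j+b}{j}(D+j+1)^{\uparrow b}\,e^*_{k-j-b}(\mu).$$
We have $(D+j+1)^{\uparrow j}\le\binom{2j}{j}(D+1)^{\uparrow j}\le4^j(D+1)^{\uparrow j}$. With $u=j+b$, the coefficient of $e^*_{k-u}(\mu)$ is therefore at most $4^j\binom uj(D+1)^{\uparrow u}\le5^u(D+1)^{\uparrow u}$. ∎

**Lemma 5.4.** *For $0\le u\le k$, we have $e_{k-u}(\alpha)/e_k(\alpha)\le(3\Phi)^u/v^{\uparrow u}$.*

*Proof.* Fix $0\le i<k$, and put $j=k-i$ and $y=(v+i)/\Phi=z+i/\Phi$. The mean of $B_y$ is convex in $y$, with derivative $-\Phi$ at $z$. So $\mathbf EB_y\ge j-\frac12$.

The probabilities $\Pr[B_y=r]\propto e_r(\alpha)y^{-r}$ are log-concave in $r$, by Newton's inequalities. Let $\theta=\Pr[B_y=j]/\Pr[B_y=j-1]$. If $\theta<1$, then $(B_y-j+1)_+$ is stochastically dominated by a geometric variable with ratio $\theta$. In that case $\mathbf EB_y\le j-1+\frac\theta{1-\theta}$.

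It follows that $\theta\ge\frac13$. Equivalently, $e_{j-1}/e_j\le3/y=3\Phi/(v+i)$. Multiply these bounds over $i<u$. ∎

The sampler does not know a suitable $D$, so it obtains one from a trial run.

**Fermion Sampler.** One round with parameter $m$ is as follows.

1. Using $m$ copies, sample $\mu'\sim\mathrm{SW}^m$. Set $D=(\ell(\mu')-k)_+$.
2. On $k+m$ fresh copies, run the Schur Postselector with $\mathcal A$ and $M$ from Lemma 5.3.

Perform $50$ rounds for each of $m=k,2k,4k,\dots$, stopping at the first success.

*Proof of the upper bound in Theorem 1.4.* For every value of $D$, a successful round outputs exactly $\rho_{1^k}$. It remains to bound the cost.

Let $m=t^2\Phi$ with $t\ge1000$. By Lemma 5.2, $\mathbf E[D+1]\le8tv$, so $D+1\le32tv$ with probability at least $3/4$. With probability at least $1/2$, the height $\ell(\mu')$ is at least its median, and then $\Pr[\mu\in\mathcal A]\ge1/2$ for a fresh $\mu\sim\mathrm{SW}^m$. Both events hold with probability at least $1/4$.

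When they do, $(D+1)^{\uparrow u}/v^{\uparrow u}\le(32t)^u$. By (3) and Lemma 5.4,
$$\frac{\mathbf E[M(\mu)]}{m^ke_k(\alpha)}\le\sum_u\Big(\frac{15\Phi}{m}\Big)^u\frac{(D+1)^{\uparrow u}}{v^{\uparrow u}}\le\sum_u\Big(\frac{480}{t}\Big)^u\le2 .$$
Proposition 3.1 then shows that step 2 succeeds with probability at least $1/8$.

So once $m\ge10^6\Phi$, each round succeeds with probability at least $1/32$, and $50$ rounds all fail with probability less than $1/4$. The cost is $O(\Phi+k)=O(\Phi)$. ∎

### 5.3 The lower bound

Let $\Pi_<$ be the sum of the $\Pi_\nu$ with $\ell(\nu)<k$. For a subspace $V$, write $\sigma_V$ for the maximally mixed state on $V$.

**Proposition 5.5.** *Let $2\le k<d$. On any input, an exact sampler for $1^k$ halts within $m$ copies with probability at most $\Pr_{\mu\sim\mathrm{SW}^m}[\ell(\mu)\ge k]$. This holds even if the sampler is only required to be correct on invertible states.*

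*Proof.* Let $\mathcal E$ be the completely positive map describing the runs that halt within $m$ copies. Then $\mathcal E(\rho^{\otimes m})\preceq\rho_{1^k}$ for invertible $\rho$. By continuity, the same holds whenever $\operatorname{rank}\rho\ge k$.

Let $\dim V=k-1$, and let $V'\supset V$ have dimension $k$. A multiple of $\sigma_{V'}^{\otimes m}$ dominates $\sigma_V^{\otimes m}$, so $\mathcal E(\sigma_V^{\otimes m})$ is supported on the line $\wedge^kV'$. Since $d>k$, there are two choices of $V'$, and they give different lines. Hence $\mathcal E(\sigma_V^{\otimes m})=0$.

The average of $\sigma_V^{\otimes m}$ over all $V$ has the same support as $\Pi_<$. Therefore $\mathcal E^\dagger(I)\preceq I-\Pi_<$. ∎

Take $m=\lfloor\Phi/80\rfloor$. By Lemma 5.2, an exact sampler uses at least $m+1$ copies with probability at least $1/10$. Its cost is at least $\Phi/800$, which completes the proof of Theorem 1.4.

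**Proposition 5.6.** *Fix $k\ge2$ and a list of $r\ge k$ nonzero eigenvalues. For all sufficiently large $d$, a sampler for $1^k$ that has error $1/20$ on all states with this spectrum has cost at least $\Phi/3200$ on one of them.*

*Proof.* Suppose the cost is always smaller, and take $m$ and $\mathcal E$ as above. Let $\rho$ have the given spectrum and a Haar-random eigenbasis, and let $U$ be its support. The output must lie in $\wedge^kU$ with probability at least $0.95$.

Runs that use more than $m$ copies contribute at most $1/40$ to this probability, by Markov's inequality. The component $(I-\Pi_<)\rho^{\otimes m}$ contributes at most $9/10$, by Lemma 5.2.

For the remaining component, let $V$ be a uniformly random $(k-1)$-dimensional subspace of $U$. Comparing supports inside $U^{\otimes m}$ gives $\Pi_<\rho^{\otimes m}\preceq C\,\mathbf E_V[\sigma_V^{\otimes m}]$, where $C$ does not depend on $d$.

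Let $K$ project onto $U\cap V^\perp$, and let $K^{(i)}$ be $K$ acting on the $i$th output qudit. At most $k-1$ fermions fit in $V$, so the projector onto $\wedge^kU$ is at most $\sum_iK^{(i)}$. The operator $\mathcal E(\sigma_V^{\otimes m})$ depends only on $V$, while $\mathbf E[K\mid V]\preceq\frac{r}{d-k}I$. The remaining contribution is thus at most $Ckr/(d-k)$. For large $d$ the total is below $0.95$, a contradiction. ∎

### 5.4 Proof of Corollary 1.5

*Part 1.* With $\epsilon=\sum_{i\ge k}\alpha_i$, equation (1) gives
$$k-\tfrac12\ge\frac{(k-1)\alpha_k+\epsilon}{\alpha_k+z}.$$
Since $\alpha_k\le\epsilon$, this implies $z\ge\epsilon/(2k)$. As $v\le k$, we get $\Phi=v/z\le2k^2/\epsilon$.

For tightness, take the spectrum $(1-2\epsilon,\frac{2\epsilon}{d-1},\dots,\frac{2\epsilon}{d-1})$, which is $\epsilon$-far from rank $k-1$. Here $\sum_{i\ge2}p_i\ge k-\frac32$, so Cauchy–Schwarz gives $\Phi\ge(k-\frac32)^2/(2\epsilon)$. For a maximally mixed state of rank $r$, substitute $p_i=(k-\frac12)/r$ into $\Phi=\sum_ip_i^2/\alpha_i$.

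*Part 2.* The sequential rank tester stops within $m$ copies with probability $\Pr_{\mu\sim\mathrm{SW}^m}[\ell(\mu)\ge k]$. Lemma 5.2 gives the lower bound. By Proposition 5.5, its stopping time is stochastically at most that of the Fermion Sampler, which gives the upper bound.

*Part 3.* Measure $\rho_{1^k}$ in the standard basis. The diagonal entries of $\wedge^k\rho$ are the principal minors of $\rho$.

*Part 4.* A fixed unitary $\wedge^{d-1}\mathbb C^d\to\mathbb C^d$ carries $\wedge^{d-1}\rho$ to the cofactor matrix $\det\rho\cdot(\rho^{-1})^{\mathsf T}$. So the task is sampling for $1^{d-1}$, and it remains to estimate $\Phi_{d-1}$. Put $A=\sum_{i<d}1/\alpha_i$, and note that $\sum_iq_i=\frac32$.

We have $v\le\frac32$ and $zA\ge\sum_{i<d}q_i\ge\frac12$, so $\Phi=v/z\le3A$. Since $q_d$ is the largest of the $q_i$, we have $p_i\ge\frac14$ for all $i<d$. Hence $\Phi\ge A/16$. ∎
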